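# Convexity from Level 1/2 of Joint Chance Constraints under Unimodal Elliptical Laws with Log-Concave Log-Radius

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study joint affine chance constraints under elliptically symmetric uncertainty that need not be log-concave. Suppose that the density is unimodal and that the logarithm of the radial variable has a log-concave density. We prove that the feasible set is then convex at every reliability level $p\ge 1/2$, in every dimension and for any number of inequalities. The class contains the Gaussian, Student-$t$, symmetric Laplace and power-exponential laws, together with their truncations to concentric ellipsoids. The level $1/2$ cannot be lowered for the Laplace law in dimension at least three. The proof rests on a new geometric inequality: volume itself is concave along Minkowski averages of two convex subsets of a Euclidean ball that have half of its boundary sphere in common. We derive this from a strengthening of Prékopa's theorem for log-concave functions that lie below the Gaussian density and touch it on a set of prescribed measure. Under the distributional assumption above, differentiability and a Slater condition, feasible critical points of linear chance-constrained programs with $p\ge1/2$ are global minimizers.

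**Keywords:** Joint chance constraints; Elliptical distributions; Spherical–radial decomposition; Eventual convexity; Brunn–Minkowski inequality.

## 1 Introduction

We consider the problem

$$
\min_{x\in X}\ c^\top x\qquad\text{s.t.}\qquad \varphi(x):=\mathbb P(W\xi\le Hx+h)\ge p,\tag{P}
$$

where $X\subset\mathbb R^n$ is a polyhedron, $W\in\mathbb R^{d\times m}$, $p\in(0,1)$, and $\xi\in\mathbb R^m$ is elliptically symmetric. No condition is placed on the rank of $W$.

Chu, de Oliveira and van Ackooij [5] developed a toolbox for (P) that evaluates $\varphi$ by spherical–radial decomposition and accepts general radial laws. Their methods converge to critical points, and they conclude global optimality when $\xi$ is log-concave. This leaves open for which other radial laws the computed points solve (P).

For a single inequality the answer is classical: the constraint is convex for $p\ge1/2$, even with random coefficients [8, 10]. For joint constraints, Prékopa's theorem [14] gives convexity at all levels under log-concavity. Borell [3] extended this to densities whose $(-1/m)$-th power is convex, which include the Student-$t$ laws. The multivariate Laplace law, also supported in [5], lies outside Borell's class.

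Beyond that class, the theory of *eventual convexity* provides a threshold above which the feasible set is convex [9, 12, 16, 18]. For elliptical laws, van Ackooij and Malick [16] and Laguel et al. [12] obtain thresholds from concavity along each ray of the spherical–radial decomposition. These thresholds exceed $1/2$ and depend on the radial law and the dimension.

A related line of work belongs to convex geometry. Cordero-Erausquin and Rotem [6] proved a Brunn–Minkowski inequality for exactly the class of laws considered below, but for *origin-symmetric* convex sets. Milman, Nakamura and Tsuji [13] treat Gaussian mixtures on such sets. The results of [1, 11, 17] allow nonsymmetric sets containing the origin, but concern log-concave measures. The polyhedra in (P) are generally not symmetric. We show that having probability at least $1/2$ can take the place of symmetry.

The main contributions are the following.

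- We strengthen Prékopa's theorem for jointly log-concave integrands dominated by the Gaussian density, under a growth condition. If they touch that density on sets of Gaussian measure at least $1/2$, their integral is concave (Theorem 1).
- We prove that the uniform measure of a polyhedron in a ball is concave in the right-hand side as long as the polyhedron contains half of the sphere, with a quantitative version below one half (Theorem 2).
- We prove that (P) is convex for $p\ge1/2$ under every unimodal elliptical law with log-concave log-radius (Theorem 3). The level is sharp for this class (Proposition 6).

To our knowledge these three results are new. The heat-flow maximum principle behind Theorem 1 follows the strategy of Borell's proof of Ehrhard's inequality [4, 7]. Here it is applied to a pair of functions, with a time-dependent penalty on translations. Passing between convex bodies and homogeneous convex potentials is a known device; see, e.g., [2].

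Section 2 describes the distributions. Section 3 states the results and their consequences for solution methods, Section 4 proves sharpness, and Section 5 concludes. The three theorems are proved in the appendices.

## 2 Distributions and spherical–radial representation

### 2.1 Assumptions

After an affine change of variables, $\xi=R\zeta$, where $\zeta$ has the uniform law $\sigma$ on $\mathbb S^{m-1}$ and $R\ge0$ is independent of $\zeta$. Let $B$ be the Euclidean unit ball.

**Assumption 1.** *The vector $\xi$ has density $g(|z|)/\operatorname{vol}(B)$, where:*

*A.1 $g$ is nonincreasing on $(0,\infty)$;*

*A.2 $t\mapsto g(e^t)$ is log-concave on $\mathbb R$.*

The radial density is $f_R(r)=mr^{m-1}g(r)$. Hence A.2 says that $\log R$ has a log-concave density. For smooth $g$, Assumption 1 means that $a(r):=-rg'(r)/g(r)$ is nonnegative and nondecreasing.

Table 1: Some laws satisfying Assumption 1 ($m\ge2$).

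| Distribution | Generator $g(r)$, up to a constant | In Borell's class |
|---|---|---|
| Gaussian | $e^{-r^2/2}$ | yes |
| Uniform in an ellipsoid | $\mathbf 1_{[0,1]}(r)$ | yes |
| Student-$t_\nu$ | $(1+r^2/\nu)^{-(m+\nu)/2}$ | yes |
| Symmetric Laplace | $r^{1-m/2}K_{m/2-1}(\sqrt2\,r)$ | no |
| Power exponential, $0<\beta<1$ | $e^{-r^\beta}$ | no |
| Kotz type, $0<\delta<m$, $\beta>0$ | $r^{-\delta}e^{-r^\beta}$ | no |

**Remark 1.** Assumption 1 is preserved under products of generators, and in particular under truncation to a concentric ball. It holds for a Gaussian scale mixture whenever the logarithm of the scale has a log-concave density, because convolution preserves log-concavity. This covers the Laplace and symmetric generalized hyperbolic laws. A truncated Laplace law is an example that is neither a Gaussian mixture nor in Borell's class.

### 2.2 Two geometric quantities

A zero row of $W$ only imposes a linear inequality, so we assume that all rows $w_i^\top$ have unit norm. Put

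$$
K_y:=\{z:Wz\le y\},\qquad F(y):=\mathbb P(\xi\in K_y),
$$

so that $\varphi(x)=F(Hx+h)$. Define

$$
V(y):=\frac{\operatorname{vol}(K_y\cap B)}{\operatorname{vol}(B)},\qquad S(y):=\sigma(K_y\cap\mathbb S^{m-1}).
$$

A unimodal spherical law is a mixture of uniform laws on balls. Thus

$$
F(y)=\int_0^\infty S(y/s)\,dF_R(s)=\int_0^\infty V(y/s)\,s^m\,d(-g)(s).\tag{1}
$$

The first formula locates the radii at which $K_y$ covers half of the sphere. The second will carry the concavity information.

Let $\Phi$ be the standard normal distribution function and $\gamma_k$ the standard Gaussian measure on $\mathbb R^k$. For $0<\alpha<1/2$, set

$$
b(\alpha):=\frac{\Phi'(\Phi^{-1}(\alpha))}{|\Phi^{-1}(\alpha)|}-\alpha .
$$

Since $b'(\alpha)=\Phi^{-1}(\alpha)^{-2}$, the function $b$ increases from $0$ to $+\infty$.

## 3 Convexity results

### 3.1 A strengthening of Prékopa's theorem

**Theorem 1 (Gaussian contact inequality).** *Let $U:\mathbb R^n\times\mathbb R^k\to\mathbb R$ be convex, with subgradients of at most linear growth, and suppose that $U(y,z)\ge|z|^2/2$. Define*

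$$
I(y):=(2\pi)^{-k/2}\int e^{-U(y,z)}\,dz,\qquad N(y):=\gamma_k\{z:U(y,z)=|z|^2/2\}.
$$

*Let $\mathcal Y$ be a convex set on which $N\ge\alpha$. Then:*

*i) if $0<\alpha<1/2$, the function $I+b(\alpha)$ is log-concave on $\mathcal Y$;*

*ii) if $\alpha=1/2$, the function $I$ is concave on $\mathcal Y$.*

The limit $\alpha\to0$ is Prékopa's theorem for these integrands. Ehrhard's inequality concerns the limiting case in which $U=+\infty$ off the contact set. In Theorem 1 the contact set need not be convex, which is what allows us to leave Gaussian space. The proof is in Appendix B.

### 3.2 The uniform law on a ball

**Theorem 2 (Concavity in the ball).** *Let $m\ge2$, and let $\mathcal Y\subset(0,\infty)^d$ be a convex set on which $S\ge\alpha$. Then:*

*i) if $0<\alpha<1/2$, the function $V+b(\alpha)$ is log-concave on $\mathcal Y$;*

*ii) if $\alpha=1/2$, the function $V$ is concave on $\mathcal Y$.*

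The proof is in Appendix C.

**Remark 2 (Geometric form).** Let $K,L\subset B$ be convex bodies with $\sigma(K\cap L\cap\mathbb S^{m-1})\ge1/2$. Then, for $0\le\lambda\le1$,

$$
\operatorname{vol}\big((1-\lambda)K+\lambda L\big)\ge(1-\lambda)\operatorname{vol}(K)+\lambda\operatorname{vol}(L).
$$

Indeed, both bodies contain the origin. Apply item ii) to their support values, increased by $\eta>0$, in finitely many directions. Then let the directions become dense and let $\eta\to0$.

Parallel spherical segments smaller than a half-ball show that $1/2$ is optimal. The inequality resembles Bonnesen's linear refinement of the Brunn–Minkowski inequality [15], whose hypothesis is instead that the bodies have a common projection.

### 3.3 Elliptical laws

**Theorem 3 (Convexity from level 1/2).** *Suppose that Assumption 1 holds. For every $m$, every $W$ and every $p\in[1/2,1)$, the set $\{y:F(y)\ge p\}$ is convex. Consequently, the feasible set of* (P) *is convex.*

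The proof is in Appendix D. The result extends beyond affine systems.

**Corollary 4.** *Suppose that Assumption 1 holds and that $p\in[1/2,1)$. If $A_0,A_1$ are closed convex sets of probability at least $p$, so is the closure of $(1-\lambda)A_0+\lambda A_1$ for $0\le\lambda\le1$. In particular, $\{x:\mathbb P(G(x,\xi)\le0)\ge p\}$ is convex for every jointly quasi-convex, lower semicontinuous function $G$.*

*Proof.* The interior of the support of $\xi$ is connected, so $A_j+\eta B$ has probability greater than $p$. Its intersection with a large ball still has probability at least $p$. Apply Theorem 3 to the support values of these two compact sets in finitely many directions. Let the directions become dense, and then let $\eta\to0$. For the last statement, take $A_j=\{z:G(x_j,z)\le0\}$. □

### 3.4 Consequences for solution methods

Let $N_X$ denote the normal cone of $X$. Following [5], a point $\bar x\in X$ is *critical* if

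$$
0\in\theta c-(1-\theta)\nabla\varphi(\bar x)+N_X(\bar x)
$$

for some $\theta\in[0,1]$, where $\theta=1$ if $\varphi(\bar x)>p$ and $\theta=0$ if $\varphi(\bar x)<p$.

**Corollary 5 (Global optimality).** *Suppose that Assumption 1 holds, that $p\ge1/2$, and that $\varphi(\tilde x)>p$ for some $\tilde x\in X$. Let $\bar x$ be critical, with $\varphi(\bar x)\ge1/2$ and $F$ differentiable at $\bar y=H\bar x+h$. Then $\bar x$ is a global minimizer of* (P).

*Proof.* The case $\varphi(\bar x)>p$ is immediate, so let $1/2\le\varphi(\bar x)\le p$. By Theorem 3,

$$
F(y)\ge F(\bar y)\ \Longrightarrow\ \nabla F(\bar y)^\top(y-\bar y)\ge0.\tag{2}
$$

The function $t\mapsto V(y+t\mathbf 1)$ is log-concave and tends to one. Its right derivative is therefore positive wherever its value lies in $(0,1)$. Since $0\in K_{\bar y}$ and $0<F(\bar y)<1$, formula (1) and Fatou's lemma give $\nabla F(\bar y)^\top\mathbf 1>0$.

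Applying (2) to $H\tilde x+h-t\mathbf 1$, with $t>0$ small, yields $\nabla\varphi(\bar x)^\top(\tilde x-\bar x)>0$. Hence $\theta>0$ and $\varphi(\bar x)=p$. Criticality and (2) now give $c^\top(x-\bar x)\ge0$ for every feasible $x$. □

Assume in addition the regularity conditions of [5], an exact oracle and a zero stopping tolerance. Corollary 5 and [5, Theorem 3] then show that the final stability center of the Feasible method, or every cluster point of its centers, is globally optimal. By [5, Theorem 2], the same holds for the Proximal method once one center is feasible.

## 4 Sharpness of the level

**Proposition 6.** *Let $\xi$ have the symmetric Laplace law in dimension $m\ge3$. For every $p\in(0,1/2)$, there is a matrix $W$ with three rows for which $\{F\ge p\}$ is not convex.*

*Proof.* Write $\xi=\tau G$, where $G$ is standard Gaussian and $\tau$ is independent of $G$, with density $2se^{-s^2}$. Let $w_1,w_2$ form an angle $\theta\in(0,\pi)$, and let $w_3$ be orthogonal to both. Then

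$$
F(t,t,u)=\mathbb E\big[J(t/\tau)\Phi(u/\tau)\big],\qquad J(t):=\mathbb P(w_1^\top G\le t,\ w_2^\top G\le t).
$$

We have $J(0)=(\pi-\theta)/(2\pi)$ and $J'(t)=2\Phi'(t)\Phi(t\tan(\theta/2))$, so $J''(0)>0$. Choose $\theta$ with $p<J(0)<2p$, and then $u>0$ with $F(0,0,u)=p$.

The remainder $r(t):=J(t)-J(0)-J'(0)t$ satisfies $|r(t)|\le C|t|$ everywhere and $r(t)\ge t^2/C$ near zero. The first two derivatives of $\Phi(\cdot/\tau)$ near $u$ are bounded uniformly in $\tau$, and $\mathbb E\tau^{-1}<\infty$. Choosing $\beta$ to cancel the linear term gives

$$
F(t,t,u-\beta t)=p+\mathbb E\big[r(t/\tau)\Phi((u-\beta t)/\tau)\big]+O(t^2)\ \ge\ p+C_1t^2\log(1/|t|)-O(t^2),
$$

with $C_1>0$. For small $t>0$, the two points $(\pm t,\pm t,u\mp\beta t)$ therefore have probability greater than $p$. Lowering their third coordinates slightly keeps them feasible and makes their midpoint infeasible. □

## 5 Conclusion

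For unimodal elliptical laws with log-concave log-radius, the classical level $1/2$ for a single inequality also ensures convexity of joint affine chance constraints. This includes all four families implemented in [5]. The underlying reason is that volume in a ball becomes concave once half of the sphere is covered.

Theorem 3 concerns the level sets of the exact probability function. It does not assert that this function is log-concave or that a finite-sample estimate has convex level sets. We also do not claim that Assumption 1 is necessary.

## Appendix A Preliminary results

We use the following standard facts for $m\ge2$.

- The function $S$ is continuous, because hyperplanes meet the sphere in null sets.
- By the Brunn–Minkowski inequality, $V^{1/m}$ is concave on $(0,\infty)^d$.
- If the rows of $W$ are distinct, $V$ is $C^1$ on $(0,\infty)^d$. Its partial derivatives are the normalized facet areas inside $B$.

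For distinct rows, differentiating $s^mV(y/s)$ at $s=1$ gives

$$
\nabla V(y)^\top y=m\big(V(y)-S(y)\big).\tag{3}
$$

Define

$$
\kappa(\alpha):=\min\{1,\,3[1-2\alpha]_+\}.
$$

**Lemma 7.** *If $\alpha:(0,1)\to[0,1]$ is nonincreasing and $\int_0^1\alpha\ge1/2$, then $\int_0^u\kappa(\alpha(t))\,dt\le u^2$ for all $u\in[0,1]$.*

*Proof.* Let $u_0$ be the length of $\{\alpha\ge1/2\}$. The integral vanishes for $u\le u_0$, so let $u>u_0$. If $u_0\ge1/4$, the integral is at most $u-1/4\le u^2$.

Otherwise, note that $\int_{u_0}^1(1-2\alpha)\le\int_0^{u_0}(2\alpha-1)\le u_0$. Since $1-2\alpha$ is nondecreasing,

$$
\int_0^u\kappa(\alpha)\le\frac{3u_0(u-u_0)}{1-u_0}\le4u_0(u-u_0)\le u^2.\qquad□
$$

**Lemma 8.** *For $1/3<\alpha<1/2$ and $0\le v\le1$,*

$$
\tfrac32\Big(v+\frac{\alpha}{\kappa(\alpha)}-\alpha\Big)\le v+b(\alpha),\qquad \frac{\alpha}{\kappa(\alpha)}\le\frac{\tan\pi\alpha}{\pi}.
$$

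*Proof.* Put $e=1-2\alpha\in(0,1/3)$ and $z=|\Phi^{-1}(\alpha)|$, so that $z^2<0.19$. For the first inequality, $v=1$ is the worst case. It then reads $e\,\Phi'(z)/z\ge(1+e^2)/4$. The series for $\Phi$ gives $e=2\Phi(z)-1\ge2\Phi'(z)(z+z^3/3)$. Hence

$$
\frac{e\,\Phi'(z)}{z}\ge\frac{\exp(-z^2)(1+z^2/3)}{\pi}\ge\frac{\exp(-0.19)(1+0.19/3)}{\pi}>0.279>\frac{1+1/9}{4}.
$$

For the second inequality, convexity of the tangent gives $\cot\pi\alpha=\tan(\pi e/2)\le\sqrt3\,e$. Thus $\pi\alpha\cot\pi\alpha\le(\pi\sqrt3/2)e\le3e$. □

## Appendix B Gaussian contact inequality

### B.1 A maximum principle

For $0<N<A\le1$ and $\zeta=\Phi^{-1}(N)$, put

$$
\Theta(A,N):=\frac{\zeta}{\Phi'(\zeta)-\zeta(A-N)}.
$$

The denominator is positive. For $\zeta>0$, this follows from $1-\Phi(\zeta)<\Phi'(\zeta)/\zeta$. Thus $\Theta$ is smooth. It equals $-1/(A+b(N))$ for $N<1/2$ and is nonnegative for $N\ge1/2$.

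**Lemma 9.** *Let $A_0,N_0$ be smooth functions of $(y,z)\in\mathbb R\times\mathbb R^k$, constant outside a compact set, with $0<N_0<A_0\le1$. Let $A,N$ be the bounded solutions of $\partial_t=\frac12\Delta_z$ on $[0,T]$ with these initial values. Let $\lambda,\varepsilon$ be positive $C^1$ functions of $t$ with $\lambda'>\lambda^2$ and $\varepsilon'>0$. For $v=(v_0,\bar v)\in\mathbb R\times\mathbb R^k$, set*

$$
D_v:=\partial_v^2A+\Theta(A,N)(\partial_vA)^2-(A-N)\big(\lambda|\bar v|^2+\varepsilon v_0^2\big).
$$

*If $D_v<0$ everywhere for all $v\ne0$ at time zero, then the same holds on $[0,T]$.*

*Proof.* The derivatives of $A$ vanish at infinity, uniformly in $t$. Also, $A-N$ is bounded below by a positive constant, and $N$ stays in a compact subset of $(0,1)$. Thus, if the conclusion fails, there are a first time $t>0$, a point and a vector $v\ne0$ at which $D_v=0$. At this point, with $v$ held fixed,

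$$
(\partial_t-\tfrac12\Delta_z)D_v\ge0.\tag{4}
$$

Write $q=\partial_vA$, $n=A-N$ and $\nabla=\nabla_z$. The quadratic form $D$ is negative semidefinite at this point, so $v$ belongs to its kernel. The $z$-components of the kernel equation give

$$
\nabla q+\Theta q\nabla A=n\lambda\bar v.\tag{5}
$$

Suppose first that $N\ne1/2$. Put $e=\Phi'(\zeta)/\zeta$ and $C(N)=N+e$. Then

$$
1/\Theta=C(N)-A=e-n,\qquad C'=-\zeta^{-2},\qquad C''=2C'^2/e.
$$

The functions $A$, $N$, $q$ and $\partial_v^2A$ solve the heat equation. With $G=C'\nabla N$, the chain rule and (5) therefore give

$$
\begin{aligned}
(\partial_t-\tfrac12\Delta_z)(\Theta q^2)
&=-\Theta\big|\nabla q-\Theta q(G-\nabla A)\big|^2+\Theta^2q^2|G|^2/e\\
&=-\Theta\big|n\lambda\bar v-\Theta qG\big|^2+\Theta^2q^2|G|^2/e.
\end{aligned}
$$

Subtracting $n\lambda^2|\bar v|^2$ from the last expression gives $-n\Theta e\,|\lambda\bar v-\Theta qG/e|^2$. Consequently, with $E:=\Phi'(\zeta)-\zeta n>0$,

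$$
(\partial_t-\tfrac12\Delta_z)D_v=-\frac{n\Phi'(\zeta)}{E}\left|\lambda\bar v+\frac{q\nabla N}{\Phi'(\zeta)E}\right|^2-n(\lambda'-\lambda^2)|\bar v|^2-n\varepsilon'v_0^2.
$$

Once (5) is substituted, this is an identity in the independent variables $A,N,q,\nabla A,\nabla N,v$. Both sides are continuous in these variables, so it also holds when $N=1/2$. Its right-hand side is negative, contradicting (4). □

### B.2 Proof of Theorem 1

It suffices to prove item i) for $y$ in a compact interval. Item ii) follows by letting $\alpha\uparrow1/2$, since $b\log(1+I/b)\to I$ as $b\to\infty$.

*Regularization of the potential.* The function $u_0=U-|z|^2/2$ is nonnegative and satisfies $\partial_v^2u_0\ge-|\bar v|^2$ in the sense of distributions. Fix $\delta\in(0,1)$. Mollify $u_0$ at scale $\delta$ and add $\delta(y^2+|z|^2)$. The resulting function $u_1$ is smooth and coercive, and it obeys the same Hessian bound. By the growth assumption, $|\nabla u_1|^2\le K(1+u_1)$ for some $K=K(\delta)$.

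Since $\int^\infty ds/(1+s)$ diverges, there is a smooth, concave, nondecreasing and eventually constant function $\psi$ such that

$$
\psi(s)=s\ \text{ on }[0,1/\delta],\qquad -\psi''(s)\le\frac{\delta}{K(1+s)}.
$$

Then $u=\psi(u_1)$ is nonnegative and constant outside a compact set, and

$$
\partial_v^2u\ge-(1+\delta)|\bar v|^2-\delta v_0^2.\tag{6}
$$

Moreover, $u\to u_0$ locally uniformly as $\delta\to0$.

*Initial values.* Fix $\eta\in(0,1/4)$. Choose a smooth convex function $L$ on $[0,\infty)$ with $L=\eta$ on $[0,2\eta]$, $0\le L'\le1$ and $|L(s)-s|\le2\eta$. For $\tau\in(0,\delta/2)$, choose a smooth function $\Gamma$ with values in $[\tau,1-2\eta]$, equal to $1-2\eta$ on $[0,\eta]$ and to $\tau$ on $[2\eta,\infty)$. Put

$$
A_0=e^{-L(u)}-b(\tau),\qquad N_0=\Gamma(u).
$$

As $u$ is bounded, we can take $\tau$ so small that $A_0>N_0$ and $e^{-L(u)}<(1+\delta)(A_0-\tau)$ everywhere. Set

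$$
\lambda(t)=\frac1{(1+\delta)^{-2}-(1+\delta)t},\qquad \varepsilon(t)=2\delta(1+t),\qquad T=(1+\delta)^{-4}.
$$

Then $\lambda'=(1+\delta)\lambda^2$ on $[0,T]$.

Where $u\le2\eta$, the derivatives of $A_0$ vanish, so $D_v<0$. Elsewhere $\Theta(A_0,N_0)=-e^{L(u)}$, and (6) gives

$$
\partial_v^2A_0+\Theta(\partial_vA_0)^2=-e^{-L(u)}\partial_v^2[L(u)]\le e^{-L(u)}\big((1+\delta)|\bar v|^2+\delta v_0^2\big).
$$

Hence $D_v<0$ there as well, and Lemma 9 applies.

*Passage to the limit.* Let $A_\delta(y)$ and $N_\delta(y)$ be the two solutions at $(z,t)=(0,T)$. On any compact set, $u(y,\sqrt Tz)\le\eta$ at all zeros of $u_0$ when $\delta$ is small. Therefore $N_\delta\ge\alpha_\eta:=(1-3\eta)\alpha$ on our interval for small $\delta$.

Lemma 9, with $v=(1,0)$, now gives

$$
A_\delta''-\frac{A_\delta'^2}{A_\delta+b(\alpha_\eta)}\le4\delta.
$$

Thus $\log(A_\delta+b(\alpha_\eta))-2\delta y^2/b(\alpha_\eta)$ is concave. Let $\delta\to0$ and then $\eta\to0$. Dominated convergence gives $A_\delta\to I$, which proves item i). □

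## Appendix C Concavity in the ball

### C.1 Proof of Theorem 2

Let $\alpha<1/2$. By Alexandrov's theorem, $V$ has a second-order expansion at almost every $y\in(0,\infty)^d$. Fix such a point with $S(y)>\alpha$, and a direction $f\in\mathbb R^d$. Define

$$
U(t,z):=\frac12\max\Big\{|z|,\ \max_i\frac{w_i^\top z-tf_i}{y_i}\Big\}^2.
$$

This function satisfies the hypotheses of Theorem 1. Its contact set is $\{z:Wz\le|z|y+tf\}$, whose Gaussian measure tends to $S(y)$ as $t\to0$. Hence $I+b(\alpha)$ is log-concave near $t=0$.

The sublevel set $\{U(t,\cdot)\le s^2/2\}$ equals $sB\cap K_{sy+tf}$. The layer-cake formula therefore gives

$$
I(t)=\mathbb E\,V(y+tf/\chi),
$$

where $\chi$ has the chi distribution with $m+2$ degrees of freedom. Since $V$ is bounded, its first-order remainder at $y$ is bounded by a constant times the squared increment. Dominated convergence yields

$$
I(t)=V(y)+t\,\mathbb E[\chi^{-1}]\,\partial_fV(y)+\tfrac12t^2\,\mathbb E[\chi^{-2}]\,\partial_f^2V(y)+o(t^2).
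$$

Log-concavity at $t=0$, together with $\mathbb E[\chi^{-1}]^2\le\mathbb E[\chi^{-2}]$, implies

$$
\big(V(y)+b(\alpha)\big)\,\partial_f^2V(y)\le\big(\partial_fV(y)\big)^2.
$$

The function $\log(V+b(\alpha))$ is locally semiconcave, being a smooth increasing function of $V^{1/m}$. Its Hessian is negative semidefinite almost everywhere on the open set $\{S>\alpha\}$, so it is locally concave there. Applying this with $\alpha'<\alpha$ and letting $\alpha'\uparrow\alpha$ proves item i). Item ii) follows as in Theorem 1. □

### C.2 A uniform second-order bound

With $\kappa=\kappa(S(y))$, define the continuous function

$$
\vartheta(y):=\frac{m-1}{m}\cdot\frac{\kappa}{\kappa V(y)+(1-\kappa)S(y)}.\tag{7}
$$

**Lemma 10.** *Let $m\ge2$, and suppose that the rows of $W$ are distinct. Uniformly for $y$ in compact subsets of $(0,\infty)^d$,*

$$
V(y+e)\le V(y)+\nabla V(y)^\top e+\tfrac12\vartheta(y)\big(\nabla V(y)^\top e\big)^2+o(|e|^2).
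$$

*Proof.* Suppose that $\Psi(V)$ is concave near $y_0$, where $\Psi$ is smooth and $\Psi'>0$. Inverting its tangent inequality gives the stated bound near $y_0$, with $-\Psi''(V)/\Psi'(V)$ in place of $\vartheta$. By continuity and compactness, it suffices to find such a $\Psi$, for each $y_0$ and $\eta>0$, with $-\Psi''/\Psi'\le\vartheta(y_0)+\eta$ at $V(y_0)$.

If $S(y_0)\le1/3$, take $\Psi(v)=v^{1/m}$. Otherwise, choose $\alpha$ slightly below $\min\{S(y_0),1/2\}$. For $m\ge3$, take $\Psi(v)=\log(v+b(\alpha))$. Theorem 2 gives concavity. The required bound follows from the first inequality of Lemma 8 if $S(y_0)<1/2$, and from $b(\alpha)\to\infty$ otherwise.

For $m=2$, take

$$
\Psi(v)=\big(v-\alpha+\pi^{-1}\tan\pi\alpha\big)^{1/2}.
$$

The required bound follows in the same way from the second inequality of Lemma 8. It remains to prove concavity.

Choose a finite union $J$ of arcs, of total length $2\pi\alpha$, in the interior of $K_{y_0}$. For $y$ near $y_0$, we have $J\subset K_y\cap B$. The support function $h$ of any convex body between $\operatorname{conv}J$ and $B$ equals one on $J$. The normalized area of that body is

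$$
\mathcal A(h)=\frac1{2\pi}\int(h^2-h'^2).
$$

Remove $J$ and join the remaining arcs end to end. Complete the circle with the function $\cos t/\cos\pi\alpha$ on $[-\pi\alpha,\pi\alpha]$. This defines an affine map $h\mapsto\tilde h$ into $H^1(\mathbb S^1)$, with

$$
\mathcal A(\tilde h)=\mathcal A(h)-\alpha+\pi^{-1}\tan\pi\alpha>0.
$$

By Wirtinger's inequality, the quadratic form $\mathcal A$ has exactly one positive direction. Hence $\sqrt{\mathcal A}$ is concave on every segment where $\mathcal A>0$. Finally, $K_{(1-\lambda)y+\lambda y'}\cap B$ contains the corresponding Minkowski average of $K_y\cap B$ and $K_{y'}\cap B$. This proves that $\Psi(V)$ is concave near $y_0$. □

## Appendix D Convexity for elliptical laws

Call a generator satisfying Assumption 1 *regular* if it has the following form for some $0<s_0<s_1$: it is continuous, constant on $(0,s_0]$, zero on $[s_1,\infty)$, and smooth with negative derivative on $[s_0,s_1]$.

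In Sections D.1 and D.2, we assume that $m\ge2$, that $g$ is regular, and that the rows of $W$ are distinct. Write

$$
P=F_R,\qquad \Lambda(s)=s^{m-1}g(s),\qquad \omega(s)=-s^mg'(s)=a(s)\Lambda(s).
$$

Then $dP=m\Lambda\,ds$, and (1) becomes

$$
F(y)=\int_{s_0}^{s_1}V(y/s)\,\omega(s)\,ds.
$$

In particular, $F$ is $C^1$ on $(0,\infty)^d$.

### D.1 A radial inequality

**Lemma 11.** *Let $\kappa:(0,s_1]\to[0,1]$ be continuous, with $\int_0^s\kappa\,dP\le P(s)^2$ for all $s$. Let $\beta\in\mathbb R$, let $v$ be continuous, and put $u=\sqrt\kappa\,v$. Suppose that $Y\in C^1[s_0,s_1]$ satisfies*

$$
sY'=\omega(\beta+u),\qquad Y(s_0)=Y(s_1)=0,
$$

*and put $\chi=Y/\omega$. Then, for every $r\in[s_0,s_1]$,*

$$
\mathcal F_r:=\frac m{m-1}\int_{s_0}^r\omega v^2\,ds+\int_r^{s_1}\Big(\frac rs\Big)^m\Big[\frac m{m-1}\omega u^2+m\big(2\beta Y-s\omega'\chi^2\big)\Big]ds\ \ge\ 0.
$$

*Proof.* The case $r=s_1$ is clear, so let $r<s_1$.

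*Step 1: the integral beyond $r$.* Put $\ell=-g'$ and $w=u-(m-1)\chi$. Then $\omega=s^m\ell$ and $\ell w=(s\ell\chi)'-\beta\ell$. Expanding the square shows that

$$
s^{-m}\Big[\frac m{m-1}\omega u^2+m\big(2\beta Y-s\omega'\chi^2\big)\Big]=\frac m{m-1}\ell w^2+m(s\ell\chi^2)'.
$$

Also,

$$
\int_r^{s_1}\ell\,ds=g(r),\qquad\int_r^{s_1}\ell w\,ds=-r^{1-m}\big(Y(r)+\beta\Lambda(r)\big).
$$

In the rest of this step and in Step 2, $Y$, $\Lambda$ and $a$ outside integrals are evaluated at $r$. The Cauchy–Schwarz inequality gives

$$
\mathcal F_r\ge\frac m{m-1}\,\mathcal I-\frac{mrY^2}{a\Lambda},\qquad \mathcal I:=\int_{s_0}^r\omega v^2\,ds+\frac{r(Y+\beta\Lambda)^2}{\Lambda}.\tag{8}
$$

*Step 2: elimination of $\beta$.* Define

$$
T_1=\int_0^r\frac{a\Lambda}{s}\,ds,\qquad T_2=\int_0^r\frac{a\Lambda\kappa}{s^2}\,ds,\qquad T=T_1+\Lambda.
$$

The differential equation gives $Y=\beta T_1+M$, where $M=\int_{s_0}^r\omega u\,ds/s$ satisfies $M^2\le T_2\int_{s_0}^r\omega v^2\,ds$. Hence

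$$
TY=T_1(Y+\beta\Lambda)+\Lambda M.
$$

A second application of Cauchy–Schwarz yields

$$
T^2Y^2\le\frac\Lambda r\,(T_1^2+r\Lambda T_2)\,\mathcal I.
$$

By (8), it remains to prove

$$
Z(r):=aT^2-(m-1)T_1^2\ \ge\ (m-1)\,r\Lambda T_2.\tag{9}
$$

*Step 3: proof of (9).* Regard $T$, $T_1$ and $Z$ as functions of the upper limit $s$. Since $s\Lambda'=(m-1-a)\Lambda$, we have $T(s)=(m-1)\int_0^s\Lambda(t)\,dt/t$. Consequently,

$$
dZ=T^2\,da+2(m-1)\frac{a\Lambda^2}{s}\,ds,\qquad T\ge\Lambda,\qquad T\ge\frac{(m-1)P}{ms}.
$$

Here $da\ge0$ by A.2, including the jump of $a$ at $s_0$.

The distribution function of $\log R$ is log-concave, so $s\Lambda(s)/P(s)$ is nonincreasing. As $P(r)\le1$, this gives $s\Lambda(s)\ge r\Lambda(r)P(s)$ for $s\le r$. Using this bound and the two lower bounds for $T$, we obtain

$$
Z(r)\ge\frac{m-1}m\,r\Lambda(r)\int_0^r\frac{P^2\,da+2aP\,dP}{s^2}=\frac{m-1}m\,r\Lambda(r)\int_0^r\frac{d(aP^2)}{s^2}.
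$$

On the other hand, monotonicity of $a$ and the hypothesis on $\kappa$ give $\int_0^sa\kappa\,dP\le a(s)P(s)^2$ for all $s$. Because $s^{-2}$ decreases,

$$
mT_2=\int_0^r\frac{a\kappa\,dP}{s^2}\le\int_0^r\frac{d(aP^2)}{s^2}.
$$

This proves (9). □

### D.2 Curvature of the level sets

**Proposition 12.** *Let $y>0$ satisfy $F(y)\ge1/2$, and let $\nabla F(y)^\top f=0$. Then $F(y+\varepsilon f)\le F(y)+o(\varepsilon^2)$.*

*Proof.* In this proof, $V$, $S$ and $\vartheta$ denote their values at $y/s$. Put

$$
\kappa=\kappa(S),\qquad n=\nabla V(y/s)^\top y/s,\qquad j=\nabla V(y/s)^\top f/s.
$$

All these functions are continuous in $s$, and $dV/ds=-n/s$. The function $S$ is nonincreasing in $s$, and $\int S\,dP\ge1/2$ by (1). Lemma 7 therefore gives $\int_0^s\kappa\,dP\le P(s)^2$.

*A deformation of the radii.* Consider the linear equation

$$
sY'=\beta\omega-\vartheta(\omega j-nY),\qquad Y(s_0)=0.
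$$

The value $Y(s_1)$ is an affine function of $\beta$ with positive slope. Choose $\beta$ so that $Y(s_1)=0$, and set

$$
\chi=Y/\omega,\qquad q=j-\chi n,\qquad u=-\vartheta q.
$$

Then $sY'=\omega(\beta+u)$.

For small $\varepsilon$, the map $s\mapsto s(1+\varepsilon\chi)$ is a $C^1$ diffeomorphism of $[s_0,s_1]$. Use it to change variables in the integral for $F(y+\varepsilon f)$. The weight becomes

$$
\omega+\varepsilon(sY)'+\tfrac12\varepsilon^2(s^2\omega'\chi^2)'+o(\varepsilon^2).
$$

By Lemma 10,

$$
V\Big(\frac{y+\varepsilon f}{s(1+\varepsilon\chi)}\Big)\le V+\varepsilon q+\varepsilon^2\big(\tfrac12\vartheta q^2-\chi q\big)+o(\varepsilon^2).
$$

Both remainders are uniform in $s$. Multiply these expressions and integrate by parts. The coefficient of $\varepsilon$ is

$$
\int(\omega q+nY)\,ds=\int\omega j\,ds=\nabla F(y)^\top f=0.\tag{10}
$$

The coefficient of $\varepsilon^2/2$ is

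$$
\mathcal Q=\int\big[\omega\vartheta q^2+2qsY'+ns\omega'\chi^2\big]ds.
$$

Subtracting $2\beta$ times (10) and using $sY'=\omega(\beta-\vartheta q)$ gives

$$
-\mathcal Q=\int\big[\omega\vartheta q^2+n(2\beta Y-s\omega'\chi^2)\big]ds.\tag{11}
$$

*Decomposition into directions.* Define

$$
v=-\frac{m-1}m\cdot\frac{\sqrt\kappa\,q}{\kappa V+(1-\kappa)S}.
$$

By (7), we have $u=\sqrt\kappa\,v$ and

$$
\vartheta q^2=\frac m{m-1}\big(Sv^2+(V-S)u^2\big).\tag{12}
$$

Let $\rho(\zeta)=\sup\{r:r\zeta\in K_y\}\in(0,\infty]$ be the radial function of $K_y$. Polar coordinates and (3) give

$$
S=\int\mathbf 1_{\{s\le\rho\}}\,d\sigma,\qquad V-S=\frac nm=\int(\rho/s)^m\,\mathbf 1_{\{s>\rho\}}\,d\sigma.
$$

Insert these formulas and (12) into (11). A direction with $\rho\in[s_0,s_1]$ contributes $\mathcal F_\rho$. A direction with $\rho>s_1$ contributes $\mathcal F_{s_1}$, and one with $\rho<s_0$ contributes $(\rho/s_0)^m\mathcal F_{s_0}$. All these contributions are nonnegative by Lemma 11. Hence $\mathcal Q\le0$. □

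### D.3 Proof of Theorem 3

If $F(y)\ge1/2$, then $y\ge0$, and if $F(y)>1/2$, then $y>0$. For $m=1$, the function $F$ is concave on $\{y\ge0\}$ by A.1, and the theorem follows. Let $m\ge2$. We shall use that $F$ is continuous and that $F(y+t\mathbf 1)>F(y)$ whenever $t>0$ and $0<F(y)<1$.

*Regular data.* Suppose that $g$ is regular and that the rows are distinct. Let $p\in(1/2,1)$ and $F(y_0),F(y_1)\ge p$. Assume that $F<p$ somewhere on the segment $y_\lambda=(1-\lambda)y_0+\lambda y_1$. For small $\eta>0$, there is then $t>0$ such that the minimum of $F$ along the curve

$$
y(\lambda)=y_\lambda+\big(t+\eta\lambda(1-\lambda)\big)\mathbf 1,\qquad0\le\lambda\le1,
$$

equals $p$. The endpoints have probability greater than $p$, so the minimum is attained at an interior parameter $\lambda^*$.

Put $y=y(\lambda^*)$ and $f=y'(\lambda^*)$. Then $y>0$ and $\nabla F(y)^\top f=0$. Since $F(y)<1$, formula (3) gives $\nabla F(y)^\top y>0$. As $\nabla F\ge0$, it follows that $\nabla F(y)^\top\mathbf 1>0$. Proposition 12 now yields

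$$
F\big(y(\lambda^*+\varepsilon)\big)=F(y+\varepsilon f-\eta\varepsilon^2\mathbf 1)\le p-\eta\varepsilon^2\,\nabla F(y)^\top\mathbf 1+o(\varepsilon^2).
$$

This contradicts minimality. We have proved that

$$
F(y_\lambda)\ge\min\{F(y_0),F(y_1)\}\quad\text{whenever this minimum exceeds }1/2.\tag{13}
$$

*General data.* Approximate the convex nondecreasing function $-\log g(e^t)$ by smooth, strictly increasing convex functions, and write $g_0$ for the corresponding generators. After normalization, the functions

$$
\big[\min\{g_0(s),g_0(s_0)\}-g_0(s_1)\big]_+
$$

are regular. Indeed, on $[s_0,s_1)$ their negative logarithmic slope is $a_0g_0/(g_0-g_0(s_1))$, where $a_0=-sg_0'/g_0$, and this is nondecreasing. Taking $s_0$ small and $s_1$ large, we can approximate the given law in total variation by regular laws.

The function $F$ also depends continuously on the unit rows of $W$, which can be perturbed to be distinct. Thus (13) holds for every law satisfying Assumption 1 and every $W$.

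Finally, if $F(y_0),F(y_1)\ge1/2$, apply (13) to $y_0+t\mathbf 1$ and $y_1+t\mathbf 1$, and let $t\downarrow0$. This proves convexity at $p=1/2$ as well. □
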